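\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\tx}{\mathsf{tx}}
\newcommand{\rtx}{\mathsf{rtx}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Critical Growth Exponent for Stabilizing\\Superlinear Plants over HARQ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a nonlinear plant can grow and still be stabilized over a lossy channel with a hybrid automatic repeat request (HARQ) protocol. The plant is known, fully actuated, and driven by Gaussian noise, and it expands like $|x|^b$ in all directions, with $b>1$. The channel has finite-state Markov fading, finitely many retransmissions, ideal acknowledgments, and error rates in $(0,1)$ that do not depend on the payload. For such plants, the tradeoff between freshness and reliability decides stability. We prove that the state can be kept bounded in probability if and only if $b$ is strictly below a critical exponent, which we characterize. Above it, the state diverges doubly exponentially with probability one. The converse covers all causal encoders and controllers, including those that signal through their retransmission decisions. We also obtain the exact thresholds for every logarithmic moment and for stabilization with a finite average data rate. For a noiseless sensor and no fading, the conditions are in closed form. In that case, a plain erasure channel with error rate $\lambda$ permits finite-rate stabilization exactly when $b<2-\lambda$, and retransmissions cannot improve stabilizability once $b$ reaches the golden ratio.
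\end{abstract}

\section{Introduction}
When a feedback loop is closed over a wireless link, some sensor packets fail to be decoded. A \emph{hybrid automatic repeat request (HARQ) protocol} lets the receiver combine several attempts at the same packet, so a retransmission usually has a better chance than a first attempt. Meanwhile, the plant keeps moving. After each loss, the sensor must therefore choose between \emph{freshness} and \emph{reliability}. Soleymani, Baras, and G\"und\"uz~\cite{sbg} posed this choice as a linear-quadratic team problem, with the aim of comparing the significance of new and previously failed data.

For linear plants, the comparison is one-sided as far as stability is concerned. An unquantized packet of bounded age resets the estimation error to a bounded level, however large the state has become. Staleness then raises the cost but does not threaten stability. This changes when the dynamics are superlinear. The disturbances that an old packet does not describe are amplified by gains that grow with the state. A delivery no longer resets the error, and a more reliable policy may destabilize a loop that a less reliable one stabilizes.

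In this article, we find the exact stabilizability limit for plants with power-law growth. The limit yields an exchange rate between freshness and reliability. With a noiseless sensor, a packet decoded at its $j$th attempt is worth $-\log(1-b^{-j})$ to a plant of growth exponent $b$. The state can be kept bounded in probability if and only if the protocol can earn more than $\log b$ per slot on average.

\subsection{Related Work}
The choice between transmission and retransmission was studied for the age of information in~\cite{ceran} and for linear estimation in~\cite{huang}. The latter work gives sufficient stability conditions that involve the channel statistics and the spectral radius of the plant, with no penalty for staleness. In~\cite{sbg}, threshold switching and certainty-equivalent control were derived over a finite horizon, under the assumption that signaling and quantization effects are negligible. Our channel model follows these works.

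For linear plants, critical loss probabilities are known from~\cite{sinopoli,gupta}, minimum data rates from~\cite{tatikonda,nair}, and the requirements on noisy channels from~\cite{sahai}. For nonlinear plants without noise, data-rate results were obtained in~\cite{tfe,liberzon}. Y\"uksel~\cite{yuksel} derived capacity bounds for stochastic nonlinear plants in terms of the logarithm of the Jacobian determinant, assuming that this logarithm is bounded. Vaidya and Elia~\cite{vaidya} gave necessary conditions for mean-square incremental stability over uncertain channels in terms of Lyapunov exponents. Quevedo and Ne\v{s}i\'c~\cite{quevedo} gave Lyapunov-type sufficient conditions under Markovian losses. We know of no earlier necessary and sufficient condition for superlinear stochastic plants over a lossy channel, even without retransmissions.

Measuring the capability of feedback by a critical growth exponent is an idea from adaptive control. Guo~\cite{guo} found the exponent $4$ for a plant with an unknown coefficient, and Liu~\cite{liu} recently found $3\sqrt3/2$ when the exponent is also unknown. In those works, the model is uncertain and communication is perfect. Here, the model is known and the limit comes from the channel.

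Our converse builds on the volume counting used in data-rate theorems. Density bounds were used in~\cite{ding} for another problem in which the information per step is unbounded. Our tail analysis uses exponential tilting, as is usual for random linear recursions of the type studied in~\cite{kesten}. The fixed cutoffs in Theorem~\ref{thm:3} parallel the optimal restart rules of~\cite{luby}.

\subsection{Contributions and Outline}
We prove three results for the fully actuated plants and finite-state channels of Section~\ref{sec:problem}. (I) We characterize stabilizability in probability and in every logarithmic moment, including the boundary cases, for both noiseless and noisy state measurements. The converse allows payloads of infinite precision and makes no assumption about signaling. (II) We give the exact condition for stabilization with a finite average data rate. (III) For a noiseless sensor, we compute the worth of each delivery. If there is also no fading, we obtain closed-form conditions and show that a fixed retransmission cutoff attains the limit.

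The main step is a two-sided comparison between $\log|x_k|$ and a linear recursion driven only by the time stamps of the delivered packets. The lower comparison holds for all protocol histories at once, which is why signaling cannot evade it.

Section~\ref{sec:problem} gives the model, Section~\ref{sec:main} the theorems, and Section~\ref{sec:num} numerical values. Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\subsection{Notation}
The Euclidean norm is $|x|$, logarithms are natural, and $\varphi(x):=\log(1+|x|)$. We write $x_{i:k}$ for $(x_i,\dots,x_k)$ and $Df$ for the Jacobian of $f$. For a bounded random variable $X$, we set $\langle X\rangle_0:=\E[X]$ and $\langle X\rangle_\kappa:=\kappa^{-1}\log\E[e^{\kappa X}]$ for $\kappa>0$. Conditional versions are written $\langle X\,|\,\cdot\,\rangle_\kappa$ and obey the tower property. The positive constants $c$ and $C$ may change from line to line and never depend on time.

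\section{Problem Statement}\label{sec:problem}
The plant and the sensor satisfy
\begin{align}
x_{k+1}&=f(x_k)+a_k+w_k,\label{eq:plant}\\
y_k&=x_k+v_k,
\end{align}
where $x_k,a_k\in\mathbb{R}^n$ are the state and the control input. The initial state is Gaussian. The noises $w_k$ and $v_k$ are white and Gaussian, with zero mean and covariances $W\succ0$ and $V$. We allow $V=0$, in which case we set $d=0$, and $V\succ0$, in which case we set $d=1$.

The known map $f$ is continuously differentiable and has \emph{growth exponent} $b>1$ in the following sense. With $\beta:=b-1$, there are constants $c_f,R_0,M\geq1$ such that:
\begin{itemize}
\item[(A1)] $\|Df(x)\|\leq c_f(1+|x|)^{\beta}$ for all $x$.
\item[(A2)] On $\{|x|>R_0\}$, we have $|\det Df(x)|\geq c_f^{-1}|x|^{n\beta}$, and $f$ takes each value at most $M$ times.
\end{itemize}
For $n=1$, this says that $|f'(x)|$ is comparable to $|x|^{b-1}$ at infinity. For any $n$, an example is $f(x)=|x|^{b-1}A_1x+A_2x$ with $A_1$ invertible.

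The fading state $\theta_k$ is an irreducible Markov chain on a finite set $\Theta$. At time $k$, the encoder forms a payload $q_k$ and makes a decision $u_k\in\{\tx,\rtx\}$. Let $\tau_k$ be the number of failed attempts at the pending packet, with $\tau_k=0$ if no packet is pending and $\tau_0=0$. The \emph{protocol state} is the string $\sigma_k:=\theta_{k-\tau_k:k}$. The decision $\tx$ is always allowed. It discards any pending packet and sends $q_k$, with error rate $\lambda(\theta_k)$. The decision $\rtx$ is allowed when $1\leq\tau_k\leq\omega_{\max}$, where $\omega_{\max}<\infty$. It resends $q_{k-\tau_k}$, with error rate $\lambda(\sigma_k)$.

The function $\lambda$ is arbitrary with values in $(0,1)$, so it can model Chase combining or incremental redundancy. Its extreme values are $\lambda_{\min}$ and $\lambda_{\max}$. As in~\cite{sbg}, it does not depend on the payload. We set $\gamma_k=1$ if $\eta_k$ exceeds the error rate in slot $k$, and $\gamma_k=0$ otherwise, where the $\eta_k$ are independent and uniform on $[0,1]$. If $\gamma_k=1$, the packet is available to the decoder at time $k+1$.

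Both parties know the \emph{protocol history} $h_k:=(\theta_{0:k},u_{0:k-1},\gamma_{0:k-1})$ and a random seed. In particular, the decoder sees the decisions even when packets are lost. The initial state, the two noise sequences, the fading chain, the sequence $(\eta_k)$, and the seed are mutually independent. An \emph{admissible profile} consists of measurable maps of two kinds. The encoder maps $y_{0:k}$, $h_k$, and the seed to $(q_k,u_k)$, where $q_k$ may lie in any standard Borel space. The decoder maps the delivered payloads, $h_k$, and the seed to $a_k$. A switching rule is \emph{signal-independent} if $u_k$ is a function of $h_k$ alone.

A profile is \emph{$0$-stable} if the state is bounded in probability:
\begin{align*}
\lim_{R\to\infty}\sup_k\Prob(|x_k|\geq R)=0.
\end{align*}
For $\kappa>0$, it is \emph{$\kappa$-stable} if $\sup_k\E[\varphi(x_k)^\kappa]<\infty$, which implies $0$-stability. We ask for which $b$ a $\kappa$-stable profile exists. Remark~\ref{rem:moments} shows that no power moment can be kept bounded, so logarithmic moments are the appropriate scale.

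\section{Main Results}\label{sec:main}
Let $t_k$ be the generation time of the newest payload available to the decoder at time $k$, with $t_k=-1$ if there is none. Set $s_k:=t_k-d$. This sequence is nondecreasing, and $s_k\leq k-1$. For $k\geq i$, define
\begin{align}\label{eq:G}
G(i,i):=1,\quad G(i,k+1):=\beta\!\!\sum_{j=\max\{i,s_k+1\}}^{k}\!\!G(i,j).
\end{align}
To interpret this recursion, note that the payloads available at time $k$ leave an uncertainty of order one in $x_{s_k+1}$. The plant multiplies it by about $|x_j|^\beta$ at each step $j=s_k+1,\dots,k$. One therefore expects $\log|x_k|$ to follow~\eqref{eq:G}.

The variable $G(k,k+N)$ depends only on $\sigma_k$ and on what the protocol does from time $k$ onward. We may thus start the protocol at time $0$ in any state $\sigma$ and define
\begin{align}
J_N(\sigma)&:=\min\,\big\langle\log G(0,N)\,\big|\,\sigma_0=\sigma\big\rangle_\kappa,\label{eq:J}\\
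\chi_\kappa(b)&:=\lim_{N\to\infty}J_N(\sigma)/N,
\end{align}
where the minimum is over signal-independent rules. Lemma~\ref{lem:limit} shows that the limit exists and does not depend on $\sigma$. It also shows that $\chi_\kappa$ is continuous and strictly increasing, with a unique zero
\begin{align*}
b^\star_\kappa\in(1,2).
\end{align*}
This \emph{critical exponent} depends only on $\kappa$, $d$, and the channel.

For stabilization, we use the following \emph{predictor scheme}. The payload $q_k$ is $f(y_k)+a_k$ rounded to a nearest point of $\mathbb{Z}^n$, and $q_{-1}:=0$. The encoder can form it because it knows all that the decoder knows. For $j>t$, the prediction of $x_j$ based on $q_t$ is given by
\begin{align}\label{eq:pred}
\hat x^{t}_{t+1}:=q_t,\qquad \hat x^t_{j+1}:=f(\hat x^t_j)+a_j,
\end{align}
and the decoder applies $a_k=-f(\hat x^{t_k}_k)$.

\begin{theorem}\label{thm:1}
Consider the system of Section~\ref{sec:problem}, and let $\kappa\geq0$.
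\begin{enumerate}
\item[(i)] If $b<b^\star_\kappa$, the predictor scheme with a suitable signal-independent switching rule is $\kappa$-stable.
\item[(ii)] If $b\geq b^\star_\kappa$, no admissible profile is $\kappa$-stable.
\item[(iii)] If $b>b^\star_0$, every admissible profile satisfies, almost surely,
\begin{align}\label{eq:diverge}
\liminf_{k\to\infty}\frac1k\log\varphi(x_k)\geq\chi_0(b)>0.
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

We next restrict the payloads to finite binary strings. Let $\ell_k$ be the length of $q_k$, where $q_k$ is taken to be empty if $u_k=\rtx$.

\begin{theorem}\label{thm:2}
Consider the system of Section~\ref{sec:problem}, and let $\kappa>0$. A $0$-stable profile with binary payloads and
\begin{align}\label{eq:rate}
\sup_{N\geq1}\frac1N\sum_{k=0}^{N-1}\E[\ell_k^\kappa]<\infty
\end{align}
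exists if and only if $b<b^\star_\kappa$. In particular, the state can be kept bounded in probability with a finite average data rate if and only if $b<b^\star_1$.
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

The last theorem makes the thresholds explicit. When there is no fading, let $\lambda_r$ be the error rate after $r$ failed attempts. Let $T$ be the number of attempts that a packet needs, so that $\Prob(T>r)=\lambda_0\cdots\lambda_{r-1}$. Put $\psi_0(z):=\log z$ and $\psi_\kappa(z):=(z^\kappa-1)/\kappa$. For $1\leq m\leq\omega_{\max}+1$, define
\begin{align}\label{eq:F}
F_\kappa(m):={}&\sum_{j=1}^m\Prob(T=j)\,\psi_\kappa(b^j-1)\nonumber\\
&+\Prob(T>m)\,\psi_\kappa(b^m).
\end{align}
The rule with \emph{cutoff} $m$ sends each packet until it is decoded or has failed $m$ times.

\begin{theorem}\label{thm:3}
Consider the system of Section~\ref{sec:problem} with $V=0$.
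\begin{enumerate}
\item[(i)] Let $g(b)$ be the optimal average reward per slot of the finite Markov decision process with state $\sigma_k$ in which a packet decoded at its $j$th attempt earns $-\log(1-b^{-j})$. Then $\chi_0(b)=\log b-g(b)$.
\item[(ii)] Without fading, $b<b^\star_\kappa$ if and only if $F_\kappa(m)<0$ for some $m$. The predictor scheme with any such cutoff is $\kappa$-stable. If $F_0(m)>0$, then $|x_k|\to\infty$ almost surely under every profile that uses cutoff $m$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{remark}
In the setting of Theorem~\ref{thm:3}(ii), summation by parts gives
\begin{align*}
F_1(m)=\sum_{r=0}^{m-1}\Prob(T>r)\big[(b-1)b^r-(1-\lambda_r)\big].
\end{align*}
For finite-rate stabilization, the $r$th retransmission thus contributes favorably exactly when its success probability exceeds $(b-1)b^r$. Each slot of staleness must be paid for by a factor $b$ in reliability. For a plain erasure channel, the finite-rate condition is $b<2-\lambda_0$, and the condition for $0$-stability is $b^{\lambda_0}(b-1)^{1-\lambda_0}<1$.
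\end{remark}

\begin{remark}
In the same setting, packets have a deadline that does not depend on the channel. If $(b-1)b^m\geq1$, then $b^{m+1}-1\geq b^m$, and~\eqref{eq:F} gives $F_\kappa(m+1)>F_\kappa(m)$ for every $\kappa$. An $m$th retransmission then cannot improve stabilizability, however reliable it is. For $b\geq(1+\sqrt5)/2$, this applies to every retransmission.
\end{remark}

\begin{remark}\label{rem:moments}
If the first $N$ slots all fail, then $G(0,N)=\beta b^{N-1}$. Hence $\chi_\kappa(b)\geq\log b+\kappa^{-1}\log\lambda_{\min}$, and $b^\star_\kappa\to1$ as $\kappa\to\infty$. By Theorem~\ref{thm:1}, no profile keeps a positive power of $|x_k|$ bounded in mean. By Theorem~\ref{thm:2}, no profile with payloads of bounded length is $0$-stable.
\end{remark}

\begin{remark}
The linear-quadratic policy of~\cite{sbg} depends on the realized innovations. Theorem~\ref{thm:1} shows that, for the present plants, such dependence cannot move the stability limit. This holds even when the decoder exploits all the information carried by the decisions.
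\end{remark}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} lists the roots in $b$ of $F_\kappa(m)=0$ for $V=0$, $\omega_{\max}=1$, and no fading. For each $\kappa$, the larger root is $b^\star_\kappa$. The first row uses the error rates from the example in~\cite{sbg}.

\begin{table}[h]
\centering
\caption{Roots of $F_\kappa(m)=0$, with critical exponents in bold}\label{tab}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$\kappa=0$}&\multicolumn{2}{c}{$\kappa=1$}\\
$(\lambda_0,\lambda_1)$&$m=1$&$m=2$&$m=1$&$m=2$\\
\midrule
$(0.5,0.05)$&\textbf{1.62}&1.61&1.50&\textbf{1.55}\\
$(0.5,0.40)$&\textbf{1.62}&1.56&\textbf{1.50}&1.46\\
$(0.9,0.05)$&1.20&\textbf{1.44}&1.10&\textbf{1.42}\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the best cutoff depends on the stability requirement. In the third, retransmissions greatly enlarge the class of stabilizable plants. In the second, they are harmful. For $b=1.6$, never retransmitting keeps the state bounded in probability. Retransmitting whenever possible loses fewer packets, yet the state then diverges almost surely for every choice of payloads and controller.

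\section{Conclusions}\label{sec:conc}
We found the exact growth exponents up to which a known, fully actuated superlinear plant can be stabilized over a finite-state HARQ channel. The limits depend on both the age and the frequency of deliveries. They are attained by integer payloads, a predictor, and signal-independent switching. Our converse also applies when the input is confined to a subspace, but a matching scheme for such plants remains open. Error rates that depend on the payload length and unreliable acknowledgments are two further open cases.

\section*{The Appendix}
The first three lemmas concern the channel alone.

\begin{lemma}\label{lem:chain}
For every protocol history and all $i\leq j\leq k$,
\begin{align}\label{eq:mult}
G(i,j)G(j,k)\leq G(i,k)\leq\frac b\beta\,G(i,j)G(j,k).
\end{align}
The ratio $G(i,k+1)/G(i,k)$ lies in $[\beta,b]$, and it equals $b$ if $k>i$ and $\gamma_{k-1}=0$. As functions of $b$, the quantity $b^{-N}G(0,N)$ is nondecreasing and $\beta^{-N}G(0,N)$ is nonincreasing.
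\end{lemma}
\begin{IEEEproof}
Call $j'\to j''$ a step if $s_{j''-1}<j'<j''$. By~\eqref{eq:G}, $G(i,k)$ is the total weight of the chains of steps from $i$ to $k$, where a chain of $r$ steps has weight $\beta^r$. The chains that visit $j$ have total weight $G(i,j)G(j,k)$.

Any other chain contains a step $j'\to j''$ with $j'<j<j''$. Since $s_{j-1}\leq s_{j''-1}<j'$, both $j'\to j$ and $j\to j''$ are steps. Inserting $j$ is injective and multiplies the weight by $\beta$. These chains therefore have total weight at most $\beta^{-1}G(i,j)G(j,k)$, which proves~\eqref{eq:mult}.

The bounds on the ratio follow from $G(k,k+1)=\beta$. If $\gamma_{k-1}=0$, then $s_k=s_{k-1}$, and~\eqref{eq:G} gives $G(i,k+1)=(1+\beta)G(i,k)$. Finally, counting steps by their endpoints gives
\begin{align*}
\beta\,\partial_\beta\log G(0,N)=\sum_{j=1}^N\frac{G(0,j)G(j,N)}{G(0,N)}\in\Big[\frac{N\beta}b,N\Big],
\end{align*}
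which proves the last claim.
\end{IEEEproof}

\begin{lemma}\label{lem:limit}
For each $\kappa\geq0$, the limit $\chi_\kappa$ exists, and
\begin{align}\label{eq:sandwich}
\min_\sigma J_N(\sigma)\leq N\chi_\kappa\leq\max_\sigma J_N(\sigma)+\log(b/\beta).
\end{align}
Moreover, $|J_N(\sigma)-N\chi_\kappa|\leq C$ for all $N$ and $\sigma$. The function $\chi_\kappa$ is continuous and strictly increasing in $b$, and it has a zero in $(1,2)$.
\end{lemma}
\begin{IEEEproof}
Let $c_0:=\max\{\log b,|\log\beta|\}$. Lemma~\ref{lem:chain} gives $|J_{N+1}(\sigma)-J_N(\sigma)|\leq c_0$. Identify $i\in\Theta$ with the protocol state that has fading $i$ and no pending packet. Since a pending packet can always be discarded, $\max_\sigma J_N(\sigma)$ is attained at some $i\in\Theta$.

By irreducibility and $\lambda_{\max}<1$, there is $\delta>0$ with the following property. For every $\sigma$, there is $l\in\{1,\dots,|\Theta|\}$ such that $\Prob(\sigma_l=i\,|\,\sigma_0=\sigma)\geq\delta$ under every rule. If $\kappa>0$, restricting to this event and using~\eqref{eq:mult} gives
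\begin{align*}
J_{N+l}(\sigma)\geq J_N(i)-lc_0+\kappa^{-1}\log\delta.
\end{align*}
If $\kappa=0$, the hitting time $H$ of $i$ has mean at most $|\Theta|/\delta$ under every rule. Splitting at $\min\{H,N\}$ gives $J_N(\sigma)\geq J_N(i)-2c_0|\Theta|/\delta$. In both cases, $\max_\sigma J_N-\min_\sigma J_N\leq C$.

By~\eqref{eq:mult} and the tower property, the left side of~\eqref{eq:sandwich} is superadditive in $N$ and the right side is subadditive. They differ by a bounded amount, so Fekete's lemma gives the limit and both bounds.

By Lemma~\ref{lem:chain}, $\chi_\kappa-\log b$ is nondecreasing and $\chi_\kappa-\log\beta$ is nonincreasing. Hence $\chi_\kappa$ is continuous and strictly increasing. Jensen's inequality gives $\chi_0\leq\chi_\kappa$. At $b=2$, $G(0,\cdot)$ never decreases and doubles after each loss, so $\chi_0(2)\geq\lambda_{\min}\log2>0$. As $b\downarrow1$, $(b/\beta)G(0,3)$ tends to $\one_{s_2<0}$. Under the rule that always chooses $\tx$, we have $\Prob(s_2<0)\leq\lambda_{\max}<1$. Thus~\eqref{eq:sandwich} with $N=3$ gives $\chi_\kappa(b)<0$ near $b=1$ for each $\kappa>0$, and hence also for $\kappa=0$.
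\end{IEEEproof}

Write $Z_j:=\log G(0,j)$. For $K\geq0$, define the event
\begin{align*}
S_N:=\{Z_j\geq3\log(1+j)-K\ \text{ for }0\leq j\leq N\},
\end{align*}
and let $S_\infty:=\bigcap_NS_N$.

\begin{lemma}\label{lem:survive}
In each case below, there are $K\geq0$ and $c>0$ such that the claim holds for every initial protocol state, every signal-independent rule, and every $N\geq0$.
\begin{enumerate}
\item[(a)] If $\chi_0>0$, then $\Prob(S_\infty)\geq1/2$, and $\liminf_jZ_j/j\geq\chi_0$ almost surely.
\item[(b)] If $\chi_0\geq0$, then $\Prob(S_N)\geq c/(N+1)$.
\item[(c)] If $\kappa>0$ and $\chi_\kappa\geq0$, then $\E[e^{\kappa Z_N}\one_{S_N}]\geq c$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $\kappa=0$ in (a) and (b). All constants below are uniform over rules and initial states. Define
\begin{align*}
U_j:=\limsup_{N\to\infty}\big(\min\,\langle Z_N\,|\,h_j\rangle_\kappa-(N-j)\chi_\kappa\big),
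\end{align*}
where the minimum is over rules from time $j$ onward. By~\eqref{eq:mult} and Lemma~\ref{lem:limit}, $|U_j-Z_j|\leq C$. Each history has finitely many one-step extensions, so we may pass to the upper limit in the finite-horizon Bellman inequality. Under every rule, this gives
\begin{align}\label{eq:sub}
\langle U_{j+1}\,|\,h_j\rangle_\kappa\geq U_j+\chi_\kappa.
\end{align}

We next show that $U$ fluctuates. Consider the $B$ slots starting at $j$. If they all fail, then $Z_{k+1}-Z_k=\log b$ for $j+1\leq k<j+B$. If they all succeed, then $s_k=k-1-d$ and $s_{k-1}=k-2-d$ for $j+3\leq k<j+B$. For such $k$,
\begin{align*}
G(0,k+1)&=bG(0,k)-\beta G(0,k-1-d)\\
&\leq(b-\beta b^{-2})\,G(0,k).
\end{align*}
For a large fixed $B$, every value of $U_{j+B}$ on the first event therefore exceeds every value on the second by at least $1$, given $h_j$. Both events have conditional probability at least $\min\{\lambda_{\min},1-\lambda_{\max}\}^B$.

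Put $X_i:=U_{iB}-U_0$ and $\Delta_i:=X_{i+1}-X_i$. We have shown that, for some constants $c_1,v>0$,
\begin{align}\label{eq:block}
\begin{gathered}
|\Delta_i|\leq c_1,\qquad\mathrm{Var}(\Delta_i\,|\,h_{iB})\geq v,\\
\langle\Delta_i\,|\,h_{iB}\rangle_\kappa\geq B\chi_\kappa.
\end{gathered}
\end{align}
Also, $|Z_j-X_i|\leq C$ whenever $|j-iB|\leq B$.

\emph{Case (a).} Suppose that the conditional means of the $\Delta_i$ are at least $2\epsilon>0$. Azuma's inequality gives
\begin{align*}
\Prob(X_i<\epsilon i-K')\leq\exp\big(-(\epsilon^2i+2\epsilon K')/(8c_1^2)\big).
\end{align*}
For large $K'$, these bounds sum to at most $1/2$. Thus $\Prob(S_\infty)\geq1/2$ for a suitable $K$. This applies with $2\epsilon=B\chi_0$. The claim on $Z_j/j$ follows from~\eqref{eq:sub} and the strong law for bounded martingale differences.

\emph{Case (b).} Let $H_r:=2^rH_0$, where $H_0>\max\{1,c_1^2\}$ is a large integer, and consider the submartingale $X'_i:=X_i+H_0$. We run it in successive stages, beginning with stage $0$ at $i=0$. Stage $r$ ends when $X'\geq H_{r+1}$, when $X'\leq\sqrt{H_r}$, or after $H_r^3$ steps. It succeeds in the first case, and stage $r+1$ then begins.

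During a stage, $X'\geq0$, so $(X'_i)^2-vi$ is a submartingale. The mean duration of stage $r$ is therefore at most $9H_r^2/v$, and it reaches its time limit with probability at most $9/(vH_r)$. Let $p$ be its conditional success probability. Optional stopping gives
\begin{align*}
H_r\leq(2H_r+c_1)p+\sqrt{H_r}+18/v.
\end{align*}
For large $H_0$, this yields $p\geq\frac12(1-2H_r^{-1/2})>0$. Since $\sum_rH_r^{-1/2}<\infty$, the first $l$ stages all succeed with probability at least $c\,2^{-l}$.

On that event, these stages last at least $(2^l-1)H_0/c_1\geq2^l-1$ steps in total. During stage $r$, we have $i\leq2H_r^3$, and so $X'_i>\sqrt{H_r}\geq(i/2)^{1/6}$. For a suitable $K$, it follows that $S_N$ occurs for all $N\leq2^l-1$. Choosing the least $l$ with $2^l\geq N+1$ proves (b).

\emph{Case (c).} Let $\Phi_i(t):=\log\E[e^{t\Delta_i}\,|\,h_{iB}]$. Define a measure $\mathsf{Q}$ by multiplying the conditional law of block $i$ by $e^{\kappa\Delta_i-\Phi_i(\kappa)}$. Since $\Phi_i(\kappa)\geq0$, the density of $\mathsf{Q}$ on the histories $h_{iB}$ is at most $e^{\kappa X_i}$.

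The derivative $\Phi_i''(t)$ is a variance under a tilted law, so~\eqref{eq:block} gives $\Phi_i''\geq v':=ve^{-2\kappa c_1}$ on $[0,\kappa]$. Together with $\Phi_i(0)=0\leq\Phi_i(\kappa)$, this gives $\Phi_i'(\kappa)\geq v'\kappa/2$. But $\Phi_i'(\kappa)$ is the conditional mean of $\Delta_i$ under $\mathsf{Q}$. The argument for (a) therefore gives $\mathsf{Q}(S_\infty)\geq1/2$. With $i=\lceil N/B\rceil$, we obtain
\begin{align*}
\E[e^{\kappa Z_N}\one_{S_N}]\geq c\E[e^{\kappa X_i}\one_{S_{iB}}]\geq c\,\mathsf{Q}(S_{iB})\geq c/2,
\end{align*}
as required.
\end{IEEEproof}

The next two lemmas bound the state from below in terms of $G$.

\begin{lemma}\label{lem:volume}
There is $C_0\geq1$, depending only on $f$, with the following property. Fix $m\geq1$, vectors $p_0,\dots,p_m\in\mathbb{R}^n$, and reals $L_0,\dots,L_m$ with $L_j>\log R_0$ for $j<m$. Put $z_0:=p_0+\xi$ and $z_{j+1}:=f(z_j)+p_{j+1}$. The set of $\xi\in\mathbb{R}^n$ for which $|z_j|\geq e^{L_j}$ for all $j<m$ and $|z_m|<e^{L_m}$ has Lebesgue measure at most
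\begin{align*}
C_0^m\exp\Big(nL_m-n\beta\sum_{j<m}L_j\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
On this set, (A2) shows that the map $\xi\mapsto z_m$ is at most $M^m$-to-one. Its absolute Jacobian determinant is at least $c_f^{-m}\exp(n\beta\sum_{j<m}L_j)$. By the area formula~\cite{evans}, the integral of this determinant over the set equals the integral of the number of preimages over the image. The image lies in a ball of radius $e^{L_m}$, and the bound follows.
\end{IEEEproof}

We now isolate the noise that a payload cannot describe. Let $j\geq1$. If $d=0$, put $\xi_j:=w_{j-1}$ and $\rho_j:=0$. If $d=1$, put
\begin{align*}
\rho_j:=w_{j-1}+v_j,\qquad\xi_j:=w_{j-1}-\E[w_{j-1}\,|\,\rho_j].
\end{align*}
In both cases, the $\xi_j$ are independent, identically distributed, nondegenerate Gaussian vectors, and they are independent of $(\rho_j)$. Let $\bar p\geq1$ bound their density. For $d=1$, we have $y_j=f(x_{j-1})+a_{j-1}+\rho_j$. Hence, in both cases, $y_{0:t}$ is a function of $x_0$, $v_0$, $(\rho_j)$, $a_{0:t-1}$, and $\xi_{1:t-d}$.

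Let $\mathcal{F}_k$ be the $\sigma$-field generated by the seed, $x_0$, $v_0$, the whole sequence $(\rho_j)$, $\xi_{1:k-1}$, $\theta_{0:k}$, and $\eta_{0:k-1}$. Then $h_k$, $x_{k-1}$, and $x_k-\xi_k$ are $\mathcal{F}_k$-measurable. Let $\mathcal{G}_k$ be generated by $\mathcal{F}_k$ and the whole sequence $(\xi_j)$. Fix $A>0$ such that
\begin{align}\label{eq:A}
\bar p\sum_{j\geq0}(8|\Theta|)^jC_0^{j+1}e^{-A(j+1)}\leq\frac12.
\end{align}

\begin{lemma}\label{lem:escape}
Let $K\geq0$ and $R>\max\{R_0,e\}$. There is $\delta>0$ such that, for every admissible profile and every $k\geq1$, some event $E_k\in\mathcal{G}_k$ satisfies $\Prob(E_k\,|\,\mathcal{F}_k)\geq\delta$ and has the following property. On $E_k$, for every $N$, if
\begin{align}\label{eq:shifted}
G(k,k+j)\geq e^{-K}(1+j)^3\quad\text{for }0\leq j\leq N,
\end{align}
then $\log|x_{k+j}|\geq\max\{\log R,\,G(k,k+j)\}$ for $0\leq j\leq N$.
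\end{lemma}
\begin{IEEEproof}
Condition on $\mathcal{F}_k$. Given a continuation of the protocol history, let $i_j:=\max\{0,s_{k+j}+1-k\}$ and define the levels
\begin{align*}
L_0:=e^K(A+\log R),\quad L_{j+1}:=\beta\sum_{i=i_j}^jL_i-A(j+1).
\end{align*}
By linearity and~\eqref{eq:mult},
\begin{align*}
L_j&=L_0G(k,k+j)-A\sum_{i=1}^ji\,G(k+i,k+j)\\
&\geq G(k,k+j)\Big(L_0-A\sum_{i=1}^j\frac{i}{G(k,k+i)}\Big).
\end{align*}
Under~\eqref{eq:shifted}, the last sum is at most $e^K$ for $j\leq N$. Then $L_j\geq G(k,k+j)e^K\log R$, and therefore
\begin{align}\label{eq:levels}
L_j\geq\max\{\log R,\,G(k,k+j)\}.
\end{align}

Choose a unit cube $\mathcal{C}$ centered at distance $e^{L_0}+n$ from the origin in the direction of $x_k-\xi_k$, or in a fixed direction if that vector vanishes. Then $\xi_k\in\mathcal{C}$ implies $|x_k|\geq e^{L_0}$. The density of $\xi_k$ on $\mathcal{C}$ is at least some constant $2\delta>0$. Let $\mu$ be the law of $(\xi_k,\xi_{k+1},\dots)$ with its first factor replaced by the uniform law on $\mathcal{C}$. The true law dominates $2\delta\mu$.

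Fix $j\geq0$ and one of the at most $(4|\Theta|)^j$ continuations $h_{k+j}$ of $h_k$. Consider the \emph{frozen system}, in which this history is imposed regardless of the switching rule, while payloads and controls are still computed by the given maps.

In the frozen system, $a_0,\dots,a_{k+j}$ do not depend on $\xi_{k+i_j}$. Indeed, each $a_l$ with $l\leq k+j$ depends on the noise only through $y_{0:t_l}$, and hence only through $a_{0:t_l-1}$ and $\xi_{1:s_l}$. Since $s_l<k+i_j$, the claim follows by induction on $l$.

Call a noise sequence \emph{bad} for this continuation if, in the frozen system,
\begin{align*}
\log|x_{k+i}|\geq L_i\geq\log R\quad\text{for }0\leq i\leq j,
\end{align*}
but $\log|x_{k+j+1}|<L_{j+1}$. We vary $\xi_{k+i_j}$ with the other noises fixed and apply Lemma~\ref{lem:volume} to $x_{k+i_j},\dots,x_{k+j+1}$. This shows that the bad sequences have $\mu$-measure at most $\bar pC_0^{j+1}e^{-A(j+1)}$. By~\eqref{eq:A}, their union over all $j$ and all continuations has $\mu$-measure at most $1/2$.

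Let $E_k$ be the event that $\xi_k\in\mathcal{C}$ and that the noise sequence lies outside this union. Then $E_k\in\mathcal{G}_k$ and $\Prob(E_k\,|\,\mathcal{F}_k)\geq\delta$. The true trajectory agrees with the frozen one for the realized history. On $E_k$, and under~\eqref{eq:shifted}, induction on $j$ therefore gives $\log|x_{k+j}|\geq L_j$ for $j\leq N$. The claim now follows from~\eqref{eq:levels}.
\end{IEEEproof}

The last lemma gives the matching upper bound.

\begin{lemma}\label{lem:upper}
Let $\kappa>0$. Suppose that a signal-independent rule satisfies, for some $\epsilon>0$ and all $i\leq k$,
\begin{align}\label{eq:decay}
\E[G(i,k)^\kappa\,|\,h_i]\leq Ce^{-\epsilon(k-i)}.
\end{align}
Then, under the predictor scheme, $\E[\varphi(x_k)^\kappa]$ and $\E[\varphi(q_k)^\kappa]$ are bounded in $k$.
\end{lemma}
\begin{IEEEproof}
Define $q_t$ and $\hat x^t_j$ for every $t$, whether or not $q_t$ is sent. Put $e^t_j:=x_j-\hat x^t_j$ and $t_{-1}:=-1$. The control law gives $x_j=e_j^{t_{j-1}}$. Let $\nu_0:=\varphi(x_0)$ and
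\begin{align*}
\nu_{j+1}:=C+\varphi(w_j)+b\,\varphi(v_j).
\end{align*}
By (A1), $|f(x)-f(x-e)|\leq c_f(1+|x|+|e|)^\beta|e|$. For large $C$, this gives
\begin{align}
\varphi(e^j_{j+1})&\leq d\beta\varphi(x_j)+\nu_{j+1},\label{eq:e1}\\
\varphi(e^t_{j+1})&\leq\varphi(e^t_j)+\beta\max\{\varphi(x_j),\varphi(e^t_j)\}+\nu_{j+1}\label{eq:e2}
\end{align}
for $j\geq0$ and $t<j$. Define recursively
\begin{align*}
Y^t_j:=\beta\!\!\sum_{i=\max\{0,t-d+1\}}^{j-1}\!\!Y_i+\sum_{i=t+1}^j\nu_i,\qquad Y_j:=Y_j^{t_{j-1}}.
\end{align*}
We claim that
\begin{align}\label{eq:env}
\varphi(e^t_j)\leq Y^t_j\leq Y_j\quad\text{for }t_{j-1}\leq t<j.
\end{align}
The second inequality holds because $Y^t_j$ is nonincreasing in $t$. The first holds for $j=0$. If it holds for $j$, then in particular $\varphi(x_j)\leq Y_j$. At $j+1$, the case $t=j$ then follows from~\eqref{eq:e1}. The cases $t_j\leq t<j$ follow from~\eqref{eq:e2}, since $Y^t_{j+1}=Y^t_j+\beta Y_j+\nu_{j+1}$. This proves~\eqref{eq:env}. As $q_k=x_{k+1}-e^k_{k+1}$, we also get $\varphi(q_k)\leq Y_{k+1}+\log2$.

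The sequence $Y$ solves recursion~\eqref{eq:G} with forcing terms $\bar\nu_i:=\sum_{j=t_{i-1}+1}^i\nu_j$. Thus
\begin{align*}
Y_k=\sum_{i=0}^kG(i,k)\,\bar\nu_i.
\end{align*}
The number of terms in $\bar\nu_i$ has a uniformly geometric tail, because $\lambda_{\max}<1$ and $\omega_{\max}<\infty$. The protocol history is independent of $(\nu_j)$, so all moments of $\bar\nu_i$ are bounded in $i$. Conditioning on $h_i$ and $(\nu_j)$, we obtain
\begin{align*}
\E[(G(i,k)\bar\nu_i)^\kappa]\leq Ce^{-\epsilon(k-i)}.
\end{align*}
Minkowski's inequality for $\kappa\geq1$, or subadditivity of $z^\kappa$ for $\kappa<1$, now shows that $\E[Y_k^\kappa]$ is bounded.
\end{IEEEproof}

We can now prove the theorems.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
(i) Since $\chi_\kappa(b)<0$, Lemma~\ref{lem:limit} provides $N_0$ with
\begin{align*}
\max_\sigma J_{N_0}(\sigma)+\log(b/\beta)<0.
\end{align*}
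In each block of $N_0$ slots, use the minimizing rule in~\eqref{eq:J} for the state at the start of that block. Suppose first that $\kappa>0$, and split $G(i,k)$ at the multiples of $N_0$ by~\eqref{eq:mult}. The incomplete blocks contribute a bounded factor. Each complete block, together with its factor $b/\beta$, has a conditional $\kappa$th moment bounded by a constant less than one. This gives~\eqref{eq:decay}, and Lemma~\ref{lem:upper} applies. If $\kappa=0$, the displayed inequality persists for a small $\kappa'>0$, since $\langle X\rangle_{\kappa'}\to\E[X]$ as $\kappa'\downarrow0$. The scheme is then $\kappa'$-stable and hence $0$-stable.

(ii) Fix an admissible profile. Conditionally on $\mathcal{G}_k$, all plant and sensor noises are fixed, so the decisions from time $k$ onward are functions of the protocol history. The channel retains its law. Lemma~\ref{lem:survive} therefore applies to $G(k,k+\cdot)$ conditionally on $\mathcal{G}_k$, and~\eqref{eq:shifted} is the corresponding event $S_N$.

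Suppose that the profile is $0$-stable. Choose $R>\max\{R_0,e\}$ with $\Prob(|x_k|<R)\geq1/2$ for all $k$. For $1\leq k\leq N$, the events
\begin{align*}
O_k:=\{|x_{k-1}|<R,\ \ |x_j|\geq R\text{ for }k\leq j\leq N\}
\end{align*}
are disjoint. If $\chi_0(b)\geq0$, Lemmas~\ref{lem:survive}(b) and~\ref{lem:escape} give
\begin{align*}
1\geq\sum_{k=1}^N\Prob(O_k)\geq\sum_{k=1}^N\frac{c\,\delta}{2(N-k+1)}.
\end{align*}
This is false for large $N$, which proves (ii) for $\kappa=0$. If $\kappa>0$ and $\chi_\kappa(b)\geq0$, Lemmas~\ref{lem:survive}(c) and~\ref{lem:escape} give
\begin{align}\label{eq:linear}
\E[\varphi(x_N)^\kappa]\geq\sum_{k=1}^N\E[\varphi(x_N)^\kappa\one_{O_k}]\geq\frac{c\,\delta N}2
\end{align}
for every $0$-stable profile. Since $\kappa$-stability implies $0$-stability, no profile is $\kappa$-stable.

(iii) By Lemmas~\ref{lem:survive}(a) and~\ref{lem:escape}, the event~\eqref{eq:diverge} has probability at least $\delta/2$ conditionally on $\mathcal{F}_k$, for every $k\geq1$. By L\'evy's zero--one law, these conditional probabilities converge almost surely to the indicator of the event. The event thus has probability one.
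\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
A vector $q\in\mathbb{Z}^n$ can be encoded with at most $C(1+\varphi(q))$ bits. Sufficiency therefore follows from Lemma~\ref{lem:upper} and the rule constructed for Theorem~\ref{thm:1}(i).

For necessity, take a $0$-stable profile that satisfies~\eqref{eq:rate}. Fix $k\geq1$ and $\Lambda>0$. Define $L_0:=\Lambda$ and
\begin{align*}
L_{j+1}:=\beta\sum_{i=0}^jL_i-2\sum_{i=0}^{j-1}\ell_{k+i}-A(j+1)-\frac{\beta\Lambda}2.
\end{align*}
Let $\mathcal{B}$ be the event that, for some $j\geq0$, we have $\log|x_{k+i}|\geq L_i>\log R_0$ for all $i\leq j$, but $\log|x_{k+j+1}|<L_{j+1}$.

Condition on $\mathcal{F}_k$, and freeze both $h_{k+j}$ and the strings $q_{k:k+j-1}$. The controls $a_{0:k+j}$ and the levels $L_{0:j+1}$ are then constants. Varying $\xi_k$ in Lemma~\ref{lem:volume}, we see that this choice contributes at most
\begin{align*}
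\bar p\,C_0^{j+1}\exp\Big(-2\sum_{i<j}\ell_{k+i}-A(j+1)-\frac{\beta\Lambda}2\Big)
\end{align*}
to $\Prob(\mathcal{B})$. The sum of $e^{-2\ell}$ over all binary strings, with $\ell$ denoting the length, is less than $2$. Hence~\eqref{eq:A} gives $\Prob(\mathcal{B})\leq e^{-\beta\Lambda/2}$.

We have $L_1=\beta\Lambda/2-A$ and $L_{j+1}=bL_j-2\ell_{k+j-1}-A$ for $j\geq1$. With $D_k:=\sum_{i\geq0}b^{-i}\ell_{k+i}$, this gives
\begin{align*}
L_{j+1}\geq b^j\big(\beta\Lambda/2-Ab/\beta-2D_k\big).
\end{align*}
If $\Lambda$ exceeds a suitable constant and $D_k\leq\beta\Lambda/8$, all levels exceed $\log R_0$ and tend to infinity. If also $\log|x_k|\geq\Lambda$ and $\mathcal{B}$ does not occur, then $|x_{k+j}|\to\infty$. By Fatou's lemma, such divergence has probability zero under a $0$-stable profile. Thus, for all large $\Lambda$ and all $k\geq1$,
\begin{align*}
\Prob(\log|x_k|\geq\Lambda)\leq\Prob(D_k>\beta\Lambda/8)+e^{-\beta\Lambda/2}.
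\end{align*}
Integration gives $\E[\varphi(x_k)^\kappa]\leq C(1+\E[D_k^\kappa])$. By Jensen's inequality or subadditivity,
\begin{align*}
D_k^\kappa\leq C\sum_{i\geq0}b^{-i\min\{\kappa,1\}}\ell_{k+i}^\kappa.
\end{align*}
Together with~\eqref{eq:rate}, this yields $\sum_{k=1}^N\E[\varphi(x_k)^\kappa]\leq CN$. If $b\geq b^\star_\kappa$, this contradicts~\eqref{eq:linear}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3}]
(i) Here $d=0$. Suppose that $u_0=\tx$. If slot $k$ fails, then $G(0,k+2)=bG(0,k+1)$. If slot $k$ delivers a packet at its $j$th attempt, then $s_{k+1}=k-j+1$ and the preceding $j-1$ slots failed. Hence
\begin{align*}
\frac{G(0,k+2)}{G(0,k+1)}=\beta\sum_{i=0}^{j-1}b^{-i}=b\,(1-b^{-j}).
\end{align*}
It follows that
\begin{align}\label{eq:product}
G(0,N+1)=\beta\,b^N\prod(1-b^{-j}),
\end{align}
with one factor for each delivery in slots $0,\dots,N-1$. Taking logarithms in~\eqref{eq:product} and minimizing the expectation proves (i).

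(ii) By~\eqref{eq:product}, the slots of a packet decoded at its $j$th attempt contribute the factor $b^j-1$. Those of a packet discarded after $m$ attempts contribute $b^m$. Let $P_r$ be the product of the factors of the first $r$ packets. Let $r_N$ be the least $r$ for which these packets occupy at least $N$ slots. Then $r_N\leq N$ is a stopping time, and $|\log P_{r_N}-\log G(0,N)|\leq C$.

Without fading, a signal-independent rule observes only losses while a packet is pending. It therefore assigns each packet a cutoff determined by the earlier packets. If $F_\kappa(m)\geq0$ for all $m$, then $\psi_\kappa(P_r)$ is a submartingale under every such rule. Optional stopping gives $\langle\log P_{r_N}\rangle_\kappa\geq0$. Hence $\chi_\kappa(b)\geq0$, that is, $b\geq b^\star_\kappa$.

Conversely, let $\kappa>0$ and $F_\kappa(m)<0$. Put $\alpha:=1+\kappa F_\kappa(m)\in(0,1)$. Under cutoff $m$, the sequence $\alpha^{-r}P_r^\kappa$ is a martingale and $r_N\geq N/m$. Thus $\E[P_{r_N}^\kappa]\leq\alpha^{N/m}$. From any time $i$, a new packet starts within $m$ slots, so~\eqref{eq:mult} gives~\eqref{eq:decay}. By Lemma~\ref{lem:upper}, the scheme is $\kappa$-stable, and Theorem~\ref{thm:1}(ii) then gives $b<b^\star_\kappa$. If $F_0(m)<0$, then $F_{\kappa'}(m)<0$ for a small $\kappa'>0$, and the same conclusions follow for $\kappa=0$.

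Finally, suppose that $F_0(m)>0$. Under cutoff $m$, the logarithms of the packet factors are independent, identically distributed, and bounded, with positive mean. By the strong law, $\liminf_jZ_j/j>0$ almost surely from each of the finitely many initial states. Hence $\Prob(S_\infty)\geq1/2$ for a common $K$. Lemma~\ref{lem:escape} and L\'evy's zero--one law give $|x_k|\to\infty$ almost surely, as in the proof of Theorem~\ref{thm:1}(iii).
\end{IEEEproof}

\end{document}
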